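# How Stale Can a Calibrated Value-Aware Model Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated value-aware loss yields a model that is correct for one value function. Voelcker et al. (2025) recommend pairing such a loss with a model-free or model-based TD update, which then changes that value function. We determine how far the model-based pairing can be pushed. Suppose the model is fitted to zero loss and then used for $j$ value updates of step size $\eta$. As $\gamma\to1$, convergence is guaranteed below the threshold $(j-1)\eta=(1+o(1))\sqrt{2(1-\gamma)}$ and can fail above it, for every rollout depth of the loss. Failure at this order occurs even with deterministic linear dynamics, a strongly convex loss and exact value updates. The same order governs gradient training and control. In policy evaluation, predicting rewards for three steps removes the dependence on $\gamma$. In control, predicting rewards along fixed action sequences does not remove it at any depth.

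## 1 Introduction

Value-aware model learning trains an environment model to reproduce expected values and leaves its other predictions free. Voelcker et al. (2025) place IterVAML (Farahmand, 2018) and the MuZero loss (Schrittwieser et al., 2020) in one family, $(m,b)$-VAML. They show that sampling from a stochastic model biases these losses, and they give a calibrated version, CVAML. They also prove that a deterministic model can attain zero one-step IterVAML loss on a compact connected state space. Their recommendation is to train the model with CVAML and the value function with TD, and their Garnet experiments use model-based TD.

These guarantees hold for a fixed value function. During training the value function moves, and the model is always fitted to an earlier version of it. Calibration places no constraint on what the model does with the difference.

**Research question:** We grant the learner unlimited data and exact value updates, and ask two questions. (a) How far can a calibrated model lag behind the value function before learning fails? (b) Can deeper rollouts or reward prediction extend this limit?

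**Contributions:** Our main result answers (a) with an asymptotically sharp constant that does not depend on the rollout depth. Write $H=1/(1-\gamma)$. Any schedule that uses each model at least twice and always converges needs $\Omega(H^{3/2})$ model fits to halve the error in the worst case. Using each model once needs only $O(H)$.

For (b), we show that reward prediction changes the answer in policy evaluation. Two steps reduce the dependence on $H$ to at most logarithmic, and three steps remove it. We then construct a control problem in which all rewards and values along all fixed action sequences are predicted exactly, and learning still fails.

## 2 Background

**Reinforcement learning:** Rewards and value functions are bounded and measurable, and $\|\cdot\|$ is the supremum norm. In policy evaluation, $P$ is the transition kernel of the policy and $TV=r+\gamma PV$ has fixed point $V^\pi$. We write $A=I-\gamma P$, so the Bellman residual is
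$$\Delta=TV-V=-A(V-V^\pi).$$
In control, $T$ is the optimality operator with fixed point $V^*$, and kernels are conditioned on state-action pairs.

**Value-aware models:** A model is a Markov kernel $\hat P$. Its Bellman operator $\hat T$ uses the true reward. The target of the $(m,0)$-CVAML loss at a state $x$ is
$$|\hat P^mV(x)-P^mV(x)|^2.$$
We call $\hat P$ **$m$-exact at $V$** if $\hat P^kV=P^kV$ for all $1\le k\le m$. This is the best possible outcome of training on all of these losses up to depth $m$.

## 3 Training schedules for value-aware models

A **schedule** $(j,\eta)$, with $0<\eta\le1$, proceeds in rounds. Round $t$ fits a model to the current value function $V_t$. It then holds the model fixed and applies the model-based TD update
$$V\leftarrow(1-\eta)V+\eta\,\hat TV \tag{1}$$
$j$ times to obtain $V_{t+1}$. We write $\tau=j\eta$.

We also consider **partial fits** of rate $\beta\in(0,1]$. Here a model update only guarantees, at the current $V$,
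$$\|(\hat P_{\rm new}-P)V\|\le(1-\beta)\|(\hat P_{\rm old}-P)V\|. \tag{2}$$
The **staleness** of the procedure is
$$s=\eta\,(j/\beta-1).$$
Unless stated otherwise, fits are exact, so $\beta=1$ and $s=(j-1)\eta$.

**Definition 1 (Safe schedules).** Fix $\gamma$ and a requirement on the model, such as $m$-exactness. A schedule is *safe* if $V_t$ converges uniformly to the true value function for every MDP, every $V_0$, and every sequence of models in which the $t$-th model meets the requirement at $V_t$.

The definition ranges over all perfect minimizers because the loss cannot distinguish between them. Every schedule with $j=1$ is safe, since it performs relaxed value iteration. Table 1 summarizes our results for $j\ge2$.

| The model predicts exactly | Task | Staleness tolerated | Propositions |
|---|---|---|---|
| Values, any depth $m$ | Evaluation | $(1+o(1))\sqrt{2/H}$ | 1 |
| Values, one step | Control | $\Theta(H^{-1/2})$ | 1, 3 |
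| Values and rewards, depth 2 | Evaluation | $\Omega((\log H)^{-1/2})$ | 4 |
| Values and rewards, depth $\ge3$ | Evaluation | At least $1/4$ | 4 |
| Values and rewards, all fixed action sequences | Control | $\Theta(H^{-1/2})$ | 3, 5 |

*Table 1: The staleness up to which every schedule is safe.*

## 4 Analysis of calibrated losses with a moving value function

### 4.1 The sharp threshold

**Proposition 1.** For every $\theta\in(0,1)$ there is $\gamma_0<1$ with the following property. For all $\gamma>\gamma_0$, $m\ge1$, $j\ge2$ and $\eta\in(0,1]$, policy evaluation with $m$-exact models is

- (a) safe if $s\le(1-\theta)\sqrt{2(1-\gamma)}$;
- (b) unsafe if $s\ge(1+\theta)\sqrt{2(1-\gamma)}$.

The constant arises as follows. The first update of a round is correct, and the later ones apply the model to increments it was never trained on. They account for a fraction of about $s/2$ of the round's total step. The effect of an error on the Bellman residual decays only as the inverse square root of time, until discounting takes over, and its total is about $\sqrt{2H}$. Errors can sustain themselves once the product $(s/2)\sqrt{2H}$ exceeds one. Appendix A.2 contains the proofs for this section.

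### 4.2 Instability with deterministic models

Attaining the sharp constant uses a carefully chosen sequence of minimizers. The order $\sqrt{1-\gamma}$ already appears when the minimizer is unique.

Take the compact convex state space
$$\mathcal X=\{(h,z)\in\mathbb C^2:|h|+|z|\le1\}.$$
The environment is the rotation $(h,z)\mapsto(\omega h,\omega z)$ with $|\omega|=1$. The reward is $r(h)=\operatorname{Re}((1-\gamma\omega)h)$, so $V^\pi=\operatorname{Re}h$ and $z$ is a distractor. The value functions and models are
$$V_u=\operatorname{Re}(h+uz),\qquad f_g(h,z)=(\omega h+gz,\ \zeta z),\qquad \zeta=\mathrm i/2,\quad |g|\le1/2.$$
The value error is $\|V_u-V^\pi\|=|u|$. Every $f_g$ maps $\mathcal X$ into itself, and update (1) preserves the family $V_u$ exactly.

We train $g$ on any finite sum of $(k,0)$ losses, averaged over the uniform distribution on $\mathcal X$, which is stationary. The models are deterministic, so VAML and CVAML coincide.

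**Proposition 2.** The loss is strongly convex in $g$. Whenever $|u|\le1/3$, its minimizer is $m$-exact at $V_u$ for all $m$. Suppose
$$\frac{s}{2+s}\ge\frac{4\sqrt{1-\gamma}}{\gamma^2}. \tag{3}$$
Then in each of the following settings there is a choice of $\omega$ with the stated behavior.

- (a) *Each round minimizes the loss.* Every round that starts with $|u|\le1/3$ multiplies the error by a fixed factor greater than one. From every $u_0\ne0$, the error exceeds $1/3$ infinitely often.
- (b) *One projected gradient step of rate $\beta$ alternates with one value update.* For almost every initial $(u,g)$, the error exceeds $1/3$ at some time.

For example, take $\gamma=0.99$ and use each model for two full backups. The exact formula (6) below gives a growth factor of about $1.6$ per round, although each fitted model has zero loss.

The instability survives three changes to the example, each verified after the proof.

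1. The model can be trained with the MuZero-style $(1,b)$ loss, for any fixed $b$.
2. The parameter $\zeta$ can be trained too, so that the class contains the true dynamics. Arbitrarily small errors then still grow to a fixed size.
3. Any fixed share $\rho<1$ of the TD target can come from real transitions. For $j=2$ and any $\eta$, errors still grow when $\gamma$ is close enough to one.

### 4.3 Partial fits and control

The order in Proposition 2 cannot be improved, even in control.

**Proposition 3.** In evaluation or control, suppose $\eta\le1/2$ and a model update satisfying (2) occurs every $j$ value updates. If
$$s\le\sqrt{1-\gamma}/200,$$
then the value function converges uniformly to the true one from any initial model and value function. The error is bounded by a quantity that shrinks by a constant factor every $O(H/\eta)$ value updates.

### 4.4 Discussion of the threshold

For $j=1$ and $\beta\le1/2$, the staleness is within a factor of two of $\eta/\beta$. Propositions 2 and 3 therefore show that a guarantee of convergence requires the model to learn $\Theta(\sqrt H)$ times faster than the value function.

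The threshold also limits speed. Start from $V_0=V^\pi+1$. The residual is then constant, so with any $m$-exact model a round multiplies the error by $(1-\eta/H)^j\ge1-\tau/H$. A safe schedule with $j\ge2$ has $\tau\le2s=O(H^{-1/2})$, and hence needs $\Omega(H^{3/2})$ fits to halve the error. The schedule $j=\eta=1$ needs $O(H)$ fits from any start.

> **Insight 1 (Model reuse).** Calibration justifies one Bellman update per model. Guaranteeing convergence with two or more forces a step size so small that the worst-case number of model fits increases.

## 5 Reward prediction and rollout depth

MuZero also predicts rewards along its rollouts, which the $(m,0)$ losses do not. We now ask what this adds. Appendix A.3 contains the proofs.

### 5.1 Policy evaluation

Following Grimm et al. (2021), we consider models that are value equivalent up to order $m$ at $V$:
$$\hat T^kV=T^kV,\qquad 1\le k\le m. \tag{4}$$
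This holds if the model is $m$-exact and also predicts the expectations of the first $m$ rewards under the policy.

**Proposition 4.** Under requirement (4), for every $\gamma\in(0,1)$, a schedule is safe for policy evaluation if

- (a) $m=2$ and $\tau\le1/(3\sqrt{1+\ln H})$, or
- (b) $m\ge3$ and $\tau\le1/2$.

Under (4), the model's error is controlled by $A^{m-1}\Delta$ in place of $\Delta$. The response of this quantity to an error decays like $t^{-m/2}$. Summing up to the horizon gives order $\sqrt H$ for $m=1$, order $\log H$ for $m=2$, and a constant for $m=3$.

### 5.2 Control

In control, models are commonly unrolled along given action sequences. The greedy policy reacts to the states it visits, so these predictions can miss the errors that matter to it.

**Proposition 5.** Require the model to predict exactly the expected reward and the expected value of $V$ at every step of every fixed action sequence, from every state. Every schedule with $j\ge2$ that satisfies (3) is still unsafe for control.

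> **Insight 2 (Rollout depth).** Unrolling the value loss further does not move the threshold. Three steps of reward prediction under the evaluated policy make the safe step size independent of the horizon. Reward prediction along fixed action sequences gives no such guarantee in control.

## 6 Related work

**VAML and MuZero:** The error propagation analysis of Farahmand (2018) covers one Bellman update per model fit. Grimm et al. (2021) introduce order-$k$ value equivalence and study the resulting sets of models. Jiang (2024) and Voelcker et al. (2025) show that MuZero-style losses can have incorrect minimizers. Our failures occur with correct minimizers.

**Instability of value-aware training:** Lovatto et al. (2020) and Voelcker et al. (2022) report difficulties in practice. The latter observe that a fitted model can predict poorly once the value function changes. They trace this to predictions outside the data distribution and to spurious minima, and Proposition 2 has neither. Modhe et al. (2021) address the converse problem of training a model against stale values. Two-timescale theory (Borkar, 1997) lets the ratio of learning rates tend to zero. We are not aware of an earlier threshold, in terms of $\gamma$, for reusing a value-aware model.

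**Planning with inaccurate models:** In policy evaluation, a round with $j\to\infty$ becomes the operator splitting update of Rakhsha et al. (2022). Rakhsha et al. (2024) correct a model to match recent value functions and then plan in it. Their convergence guarantees assume that the model is close to the true kernel. Implicit-Euler value iteration (arXiv:2612.12052) uses a model inside a solver for the true Bellman equation. We assume nothing about the model beyond its loss.

**Tools:** The inverse square root decay of residuals under averaged iteration is due to Baillon and Bruck (1996) and Cominetti et al. (2014). Proposition 3 uses the inexact version of Bravo et al. (2019). Lemma 3 is the small-gain argument (Zames, 1966). Lemma 4 adapts the idea of its converse for time-varying perturbations (Dahleh and Ohta, 1988) to Markov kernels with zero loss. The variant with trainable $\zeta$ resembles bursting in adaptive control (Anderson, 1985).

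## 7 Conclusions

For $\gamma$ near one, a calibrated value-aware loss with model-based TD is guaranteed to evaluate a policy correctly up to staleness $(1+o(1))\sqrt{2(1-\gamma)}$ and no further. Better estimators of the same loss cannot raise this limit, because the counterexamples already attain zero loss. Reward prediction under the evaluated policy does raise it.

These are worst-case results, and we have not measured how often the instability arises in deep agents. They do not cover auxiliary latent prediction losses or model-free value updates. The sharp constant for control remains open, as does the necessity of the logarithm in Proposition 4(a).

## A Proofs

### A.1 Helper lemmata

Let $N\sim\mathrm{Bin}(j,\eta)$, and define
$$c_k=\Pr(N>k),\qquad \varphi(x)=\sum_{k\ge0}c_kx^k.$$
The sequence $c_k$ is nonincreasing.

**Lemma 1 (One round).** If $\hat PV=PV$, a round started at $V$ ends at $V+\varphi(\gamma\hat P)\Delta$. Moreover,
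$$1-(1-x)\varphi(x)=(1-\eta+\eta x)^j,\qquad \sum_kc_k\binom kl=\binom j{l+1}\eta^{l+1}.$$
For $j\ge2$ and $s=(j-1)\eta$, we have $c_1/c_0\ge s/(2+s)$.

*Proof.* The model's residual $\hat TV-V$ starts at $\Delta$, and each update multiplies it by $1-\eta+\eta\gamma\hat P$. The first two claims therefore follow from
$$\eta\sum_{l<j}(1-\eta+\eta x)^l=\frac{1-\mathbb E x^N}{1-x}=\mathbb E\sum_{k<N}x^k=\varphi(x).$$
The third follows from $\sum_{k<N}\binom kl=\binom N{l+1}$. Finally, $c_1\ge\Pr(N=2)\ge(s/2)\Pr(N=1)$, so $c_0=\Pr(N=1)+c_1\le(1+2/s)c_1$. ∎

For $q\in(0,1)$, let $p_n$ be the probability mass function of $\mathrm{Bin}(n,q)$. Then
$$A(I-qA)^n=\sum_{k=0}^{n+1}\kappa_n(k)P^k,\qquad \kappa_n(k)=\gamma^k\big(p_n(k)-p_n(k-1)\big).$$
In particular, $\|A(I-qA)^n\|\le\|\kappa_n\|_1$. Define $G(q)=\sum_{n\ge0}\|\kappa_n\|_1$.

**Lemma 2 (Decay of residuals).**

- (a) $\|\kappa_n\|_1\le((n+1)q(1-q))^{-1/2}$.
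- (b) $G(q)$ is finite, and $qG(q)=(1+o(1))\sqrt{2H}$ as $\gamma\to1$ and $q\to0$, at any relative rate.

*Proof.* Direct calculation gives
$$p_n(k)-p_n(k-1)=p_{n+1}(k)\,\frac{(n+1)q-k}{(n+1)q(1-q)}.$$
Part (a) follows by bounding the mean absolute deviation by the standard deviation.

For (b), use
$$q\,\big(p_n(k)-p_n(k-1)\big)=p_n(k)-p_{n+1}(k).$$
As $n$ grows, $p_n(0)$ decreases from one to zero. For $k\ge1$, the sequence $p_n(k)$ rises from zero to its maximum $M_k$ at $n=\lfloor k/q\rfloor$, and then decreases to zero. Summing absolute differences over $n$ yields
$$qG(q)=1+2\sum_{k\ge1}\gamma^kM_k<\infty.$$
For $q\le1/2$, Stirling's formula at the maximizing $n$ gives
$$M_k=\sqrt{\frac n{2\pi k(n-k)}}\ \exp\big(-n\,\mathrm{KL}(k/n\,\|\,q)+O(1/k)\big).$$
Here $|k-nq|\le q$, so $n\,\mathrm{KL}(k/n\,\|\,q)\le(k-nq)^2/(nq(1-q))\le2q$. Hence $M_k\sqrt{2\pi k}\to1$ as $k\to\infty$ and $q\to0$. Any fixed number of terms contributes $O(1)$, and $\sum_k\gamma^kk^{-1/2}=(1+o(1))\sqrt{\pi H}$. This proves (b). ∎

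**Lemma 3 (Small gain).** Let $y_{t+1}=Sy_t-KE_t$ for bounded linear operators $S,K$ with $\|S\|<1$. If $\|E_t\|\le\varrho\|y_t\|$ for all $t$ and $\varrho\sum_n\|S^nK\|<1$, then $y_t\to0$.

*Proof.* Unrolling the recursion and summing gives, for every $M$,
$$\sum_{t\le M}\|y_t\|\le\frac{\|y_0\|}{1-\|S\|}+\Big(\varrho\sum_n\|S^nK\|\Big)\sum_{t\le M}\|y_t\|.$$
So $\sum_t\|y_t\|$ is finite. ∎

By Lemma 1, the residuals at the starts of rounds satisfy
$$\Delta_{t+1}=(I-c_0A)\Delta_t-AE_t,\qquad E_t=\sum_{k\ge1}c_k(\gamma\hat P_t)^k\Delta_t. \tag{5}$$
The next lemma shows that zero-loss models can nearly attain the worst case of this recursion.

**Lemma 4 (Self-sustaining errors).** Suppose $c_0<1$. Put $G=G(c_0)$ and $R=\sum_{k\ge2}c_k$. If
$$\gamma c_1G\,(1-2RG)>1,$$
then for every $m$ the schedule is unsafe for $m$-exact models, already on a finite MDP.

*Proof.* **Constants.** Let $\Gamma=\gamma c_1G$ and $\bar\Gamma=\Gamma/(1-RG)$. Then $\Gamma-RG\bar\Gamma\ge\Gamma(1-2RG)>1$. We can therefore choose an integer $L$ and $w\in(0,1)$ with
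$$\gamma c_1\Big(G-2\sum_{n\ge L}\|\kappa_n\|_1\Big)-RG\bar\Gamma\ \ge\ \frac1{1-w}.$$
Choose $D>0$ with $2H\bar\Gamma D\le w$.

**The MDP.** Transitions are deterministic, and there are two kinds of states.

- *Anchor states* are strings over $\{-1,1\}$ of length at most $m$. A transition deletes the first symbol, and the empty string is absorbing.
- *Path states* are triples $(\sigma,l,k)$ with $\sigma=\pm1$, $l\in\mathbb Z_L$ and $0\le k\le L$. A transition increments $k$. From $k=L$ it leads to the empty string.

Let $W$ equal the first symbol on nonempty strings and zero elsewhere. Set $r=AW$, so that $V^\pi=W$. On a string of length $m$, the vector $(P^kW)_{k<m}$ is the string itself. Mixtures of anchors thus realize every vector in $[-1,1]^m$. On path states, $P^kW=0$ for all $k$.

**A reference trajectory.** For $t\in\mathbb Z$, let $F_t$ vanish on anchors and set
$$F_t(\sigma,l,k)=-\sigma D\operatorname{sign}\kappa_n(k),\qquad n=(l-1-t)\bmod L.$$
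Define
$$\Delta_t^\circ=-\gamma c_1\sum_{n\ge0}A(I-c_0A)^nF_{t-1-n}.$$
This sequence solves (5) with $\gamma c_1F_t$ in place of $E_t$, and $\|\Delta^\circ_t\|\le\Gamma D$. At the state $(\sigma,t\bmod L,0)$, the signs in all terms with $n<L$ align. Therefore
$$\sigma\Delta_t^\circ(\sigma,t\bmod L,0)\ \ge\ \gamma c_1D\Big(G-2\sum_{n\ge L}\|\kappa_n\|_1\Big).$$
Start from $V_0=W+\gamma c_1\sum_{n\ge0}(I-c_0A)^nF_{-1-n}$, so that $\Delta_0=\Delta_0^\circ$.

**The models.** We maintain by induction that $V_t=W$ on anchors and $\|\Delta_t-\Delta_t^\circ\|\le RG\bar\Gamma D$. Both hold at $t=0$. They imply
$$\|\Delta_t\|\le\bar\Gamma D,\qquad \max\Delta_t\ge\frac D{1-w},\qquad \min\Delta_t\le-\frac D{1-w}.$$
The extremes occur at path states, because $\Delta_t$ vanishes on anchors.

On anchors, set $\hat P_t=P$. At a path state $x$, set
$$\hat P_t(\cdot\mid x)=(1-w)\mu_x+w\nu_x.$$
Here $\mu_x$ mixes a maximizer and a minimizer of $\Delta_t$ so that $(1-w)\mu_x\Delta_t=F_t(x)$. The distribution $\nu_x$ is a mixture of anchors satisfying
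$$\nu_xP^kV_t=\frac{P^{k+1}V_t(x)-(1-w)\mu_xP^kV_t}{w},\qquad 0\le k<m.$$
Such a mixture exists. On path states $|P^kV_t|\le\|V_t-W\|\le H\bar\Gamma D$, so each right-hand side lies in $[-1,1]$.

We now have $\hat P_tP^kV_t=P^{k+1}V_t$ at all states for $k<m$, which makes $\hat P_t$ $m$-exact. We also have $\hat P_t\Delta_t=F_t$, so
$$\|E_t-\gamma c_1F_t\|\le R\bar\Gamma D.$$
The same bound held in all earlier rounds. Subtracting the two recursions and unrolling gives $\|\Delta_{t+1}-\Delta_{t+1}^\circ\|\le GR\bar\Gamma D$. Anchor values do not change, so the induction continues. Thus $\|\Delta_t\|\ge D$ for all $t$. ∎

### A.2 Main results: Section 4

We begin with Proposition 2, which also covers the large-staleness case of Proposition 1.

**Proof of Proposition 2.** With the model $f_g$, update (1) reads
$$u\leftarrow(1-\eta)u+\eta\gamma(g+\zeta u).$$
Let $S_k=(\omega^k-\zeta^k)/(\omega-\zeta)$, which is nonzero. Then $f_g^k(h,z)=(\omega^kh+gS_kz,\ \zeta^kz)$, and
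$$V_u(f_g^k(h,z))-V_u(\omega^kh,\omega^kz)=\operatorname{Re}\big(S_k\,(g-(\omega-\zeta)u)\,z\big).$$
By rotational symmetry, the loss is a positive multiple of $|g-(\omega-\zeta)u|^2$. Its minimizer over $|g|\le1/2$ is $g=\alpha(\omega-\zeta)u$ for some $\alpha\in(0,1]$. If $|u|\le1/3$, then $\alpha=1$ and the model is $m$-exact for all $m$.

*(a)* Write $\varphi=\varphi(\gamma\zeta)$. Each update multiplies the residual $\gamma(g+\zeta u)-u$ by $1-\eta+\eta\gamma\zeta$. As in Lemma 1, a round therefore multiplies $u$ by $\lambda(\alpha\omega+(1-\alpha)\zeta)$, where
$$\lambda(v)=1-(1-\gamma v)\varphi.$$
Maximizing over the rotation gives
$$\max_{|\omega|=1}|\lambda(\omega)|=|1-\varphi|+\gamma|\varphi|\ \ge\ 1-\operatorname{Re}\varphi+\gamma|\varphi|. \tag{6}$$
Since $\gamma\zeta=\mathrm i\gamma/2$, the real and imaginary parts of $\varphi$ are alternating sums with decreasing terms. Hence
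$$0\le\operatorname{Re}\varphi\le c_0,\qquad \operatorname{Im}\varphi\ge3\gamma c_1/8.$$
Lemma 1 and (3) give
$$\gamma\operatorname{Im}\varphi\ge\tfrac32\sqrt{1-\gamma}\,c_0>\sqrt{1-\gamma^2}\,\operatorname{Re}\varphi.$$
This implies $\gamma|\varphi|>\operatorname{Re}\varphi$. By (6), $|\lambda(\omega)|>1$ on an open arc.

The affine function $\lambda$ has one zero. That zero is not $\zeta$, because $\lambda(\zeta)=(1-\eta+\eta\gamma\zeta)^j\ne0$. It therefore lies on the segment $[\zeta,\omega]$ for at most one $\omega$ on the unit circle. Choose any other nonreal $\omega$ in the arc. Then $u$ never becomes zero, and $|u|$ grows by the factor $|\lambda(\omega)|$ whenever $|u|\le1/3$. This proves (a).

We also record a consequence for Definition 1. Use the true kernel in those rounds that start with $|u|>1/3$. Such a round multiplies $u$ by $(1-\eta+\eta\gamma\omega)^j\ne0$. Now every model is $m$-exact, and the error still exceeds $1/3$ infinitely often. So **every schedule with $j\ge2$ that satisfies (3) is unsafe**, for every $m$.

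*(b)* Before projection, a gradient step of rate $\beta$ is
$$g\leftarrow(1-\beta)g+\beta(\omega-\zeta)u.$$
While $|u|\le1/3$, the projection is inactive and $(u,g)$ evolves linearly. Put $\ell=1/\beta-1$, so that $s=\eta\ell$. Substituting a solution proportional to $\lambda^n$ shows that a number $\lambda$ with $|\lambda|>1$ is an eigenvalue if
$$\gamma\omega=y+\ell(1-\lambda^{-1})(y-\gamma\zeta),\qquad y=1+(\lambda-1)/\eta.$$
Take $\lambda=1-\mathrm i\eta t$ with $t>0$. The right-hand side becomes
$$\Psi(t)=1-\mathrm it-\mathrm ist\,\frac{1-\mathrm it-\mathrm i\gamma/2}{1-\mathrm i\eta t}.$$
The fraction is within $t$ of $1-\mathrm i\gamma/2$. Using $|v|\le(1+|v|^2)/2$, we get
$$|\Psi(t)|\le\big|1-\tfrac{\gamma st}2-\mathrm i(1+s)t\big|+st^2\le1-\tfrac{\gamma st}2+(1+s)^2t^2.$$
At $t=\gamma s/(4(1+s)^2)$, this bound equals $1-\gamma^2s^2/(16(1+s)^2)$, which is less than $\gamma$ by (3). Also $|\Psi(t)|\to\infty$ as $t\to\infty$. So $|\Psi(t)|=\gamma$ for some $t>0$.

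With $\omega=\Psi(t)/\gamma$, the linear map has an eigenvalue of modulus greater than one. Its bounded orbits lie in a proper subspace. Every initial pair outside that subspace must reach $|u|>1/3$. ∎

**The three variants in Section 4.2.**

1. For $|u|\le1/3$, the $(1,b)$ loss vanishes at $g=(\gamma^b\omega^{b+1}-\zeta)u$. The largest round multiplier becomes $|1-\varphi|+\gamma^{b+1}|\varphi|$. By the calculation in (a), it exceeds one if $s/(2+s)\ge4\sqrt{(b+1)(1-\gamma)}/\gamma^{b+2}$.

2. Allow all $(g,\zeta)$ with $|g|+|\zeta|\le1$, and start at $(0,\mathrm i/2)$. Refit to the nearest pair with zero one-step loss, which is the limit of warm-started gradient descent for small $u$. While the error is growing, the residual $g+(\zeta-\omega)u$ before a refit has modulus at most $4|u|$. The refit thus moves $\zeta$ by at most $4|u|^2$. For $\omega$ as in (a), the multiplier has modulus at least some $\Lambda>1$ on a neighborhood of $\zeta=\mathrm i/2$. Until $\zeta$ leaves that neighborhood, its total movement is at most $4|u|^2/(1-\Lambda^{-2})$. So $|u|$ reaches a positive level that does not depend on $u_0\neq0$.

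3. With $j=2$ and a real-data share $\rho$, the multiplier is
$$1-(1-\gamma\omega)\big(c_0+c_1\gamma(\rho\omega+(1-\rho)\zeta)\big).$$
At $\gamma=1$ and $\omega=e^{-\mathrm i\psi}$, its real part is $1+c_1(1-\rho)\psi/2+O(\psi^2)$. This exceeds one for small $\psi>0$, and by continuity also for $\gamma$ near one.

**Proof of Proposition 1.** If $s>10\sqrt{1-\gamma}$ and $\gamma$ is close to one, then (3) holds and the schedule is unsafe, as shown above.

Now let $s\le10\sqrt{1-\gamma}$. Since $j\ge2$, we have $c_0\le\tau\le2s\to0$. Lemma 1 and the bound $c_1\ge\Pr(N=2)$ give
$$(1-\tau)\frac{\tau s}2\le c_1\le\sum_{k\ge1}c_k=\tau-c_0\le\frac{\tau s}2,\qquad R\le\frac{\tau^2s}6.$$
By Lemma 2(b), $G=G(c_0)=(1+o(1))\sqrt{2H}/\tau$. Hence, uniformly in $j$ and $\eta$,
$$(\tau-c_0)G=(1+o(1))\,s\sqrt{H/2},\qquad \gamma c_1G=(1+o(1))\,s\sqrt{H/2},\qquad RG=o(1).$$

In case (a), we get $(\tau-c_0)G<1$. Since $\|E_t\|\le(\tau-c_0)\|\Delta_t\|$ in (5), Lemma 3 gives $\Delta_t\to0$. Then $\|V_t-V^\pi\|\le H\|\Delta_t\|\to0$.

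In case (b), the hypothesis of Lemma 4 holds. None of these estimates depends on $m$. ∎

**Proof of Proposition 3.** We use Theorem 1.1 of Bravo et al. (2019), specialized to a constant step size. Let $T$ be nonexpansive on a Banach space, and let
$$V_{n+1}=(1-\eta)V_n+\eta(TV_n+e_n).$$
Suppose $\|e_n\|\le\epsilon_n$ and $\|TV_n-V_0\|\le C_0$ for all $n$. The theorem states that
$$\|TV_n-V_n\|\le C_0\sigma_n+2\eta\sum_{k<n}\epsilon_k\sigma_{n-1-k}+2\epsilon_n, \tag{7}$$
where $\sigma_n=\min\{1,(\pi n\eta(1-\eta))^{-1/2}\}$.

In this proof, $n$ counts single value updates and $V^*$ denotes the fixed point of $T$. Put
$$\epsilon_n=\|(\hat P_n-P)V_n\|,\qquad d_n=\|TV_n-V_n\|,\qquad \delta_n=\|V_n-V^*\|.$$
In both evaluation and control, $\|\hat T_nV_n-TV_n\|\le\epsilon_n$. Let $M=2\lceil2H/\eta\rceil$, and define
$$\mathcal E=\eta\sum_{n\le M}\epsilon_n,\qquad \mathcal D=\eta\sum_{n\le M}d_n,\qquad \Phi_n=\delta_n+10(\eta+s)\epsilon_n.$$

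*Model error.* Let $q_n=1-\beta$ if the model is updated at time $n$, and $q_n=1$ otherwise. Since $\|V_{n+1}-V_n\|\le\eta(d_n+\epsilon_n)$, condition (2) gives
$$\epsilon_{n+1}\le q_{n+1}\big(\epsilon_n+2\eta(d_n+\epsilon_n)\big).$$
For every $k$,
$$\sum_{n>k}q_{k+1}\cdots q_n\le j-1+j(1-\beta)/\beta=s/\eta.$$
Unrolling and summing yields
$$\mathcal E\le(\eta+s)\epsilon_0+2s(\mathcal D+\mathcal E). \tag{8}$$

*Bellman residual.* Since $T$ is a $\gamma$-contraction, for $n\le M+1$,
$$\delta_n\le(1-\eta/H)^n\delta_0+\mathcal E. \tag{9}$$
Extend the sequence beyond this window with zero errors. Then (7) applies with $C_0=2\delta_0+\mathcal E$. Because $\eta\le1/2$ and $M\eta\le5H$,
$$\eta\sum_{n\le M}\sigma_n\le\eta+\sqrt{8M\eta/\pi}\le5\sqrt H.$$
Summing (7) gives $\mathcal D\le10\sqrt H\,\delta_0+17\sqrt H\,\mathcal E$.

*Contraction.* Substitute this into (8) and use $s\sqrt H\le1/200$. We obtain $\mathcal E\le0.1\,\Phi_0+0.18\,\mathcal E$, so $\mathcal E\le\Phi_0/8$.

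Some $n\in[M/2,M]$ has $\epsilon_n\le2\mathcal E/(M\eta)\le\Phi_0/16$. For this $n$, (9) gives
$$\Phi_n\le\Big(e^{-2}+\frac18+\frac{5.05}{16}\Big)\Phi_0\le0.6\,\Phi_0.$$
Throughout the window, the value error is at most $2\Phi_0$. No estimate depended on where the window starts relative to the model updates. We can therefore restart at $n$ and iterate. ∎

### A.3 Main results: Section 5

**Proof of Proposition 4.** It suffices to treat $m\in\{2,3\}$. Write $B=\gamma P$ and $\hat B=\gamma\hat P$. Subtracting consecutive equations in (4) gives $\hat B^k\Delta=B^k\Delta$ for $k<m$. Hence $(\hat B-B)B^l\Delta=0$ for $l\le m-2$.

For every $l\ge0$, we have
$$x^l=1+(x-1)\sum_{k<l}x^k=1+l(x-1)+(x-1)^2\sum_{k<l}(l-1-k)x^k.$$
Use the first expansion for $m=2$ and the second for $m=3$. After substituting $x=B$ and applying the result to $\Delta$, the operator $\hat B-B$ annihilates all but the last term. Thus
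$$\|(\hat B-B)B^l\Delta\|\le2\binom l{m-1}\|A^{m-1}\Delta\|.$$
The identity $\hat B^k-B^k=\sum_{l<k}\hat B^{k-1-l}(\hat B-B)B^l$ then gives
$$\|(\hat B^k-B^k)\Delta\|\le2\binom km\|A^{m-1}\Delta\|.$$
Set $y_t=A^{m-1}\Delta_t$, $E_t=(\varphi(\hat B_t)-\varphi(B))\Delta_t$ and $S=(I-\eta A)^j$. Lemma 1 yields
$$y_{t+1}=Sy_t-A^mE_t,\qquad \|E_t\|\le\frac{2\tau^{m+1}}{(m+1)!}\|y_t\|.$$

It remains to bound $\sum_t\|A^mS^t\|$. The operator $S^t$ consists of $tj$ factors $I-\eta A$. Assign $\lfloor tj/(2m)\rfloor$ of them to each copy of $A$, and apply Lemma 2(a) with $q=\eta\le1/2$. At least $tj/2$ factors remain, each of norm at most $1-\eta/H$. With $x=t\tau$, this gives
$$\|A^mS^t\|\le\min\{2^m,(4m/x)^{m/2}\}\,e^{-x/(2H)}.$$
The right-hand side is nonincreasing in $x$. Its integral over $(0,\infty)$ is at most $72$ for $m=3$, and at most $8+8\ln H+8/e$ for $m=2$. The sum over $t$ is at most $2^m$ plus $1/\tau$ times this integral.

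For $m=3$ and $\tau\le1/2$, the gain in Lemma 3 is at most
$$\frac{\tau^4}{12}\Big(8+\frac{72}\tau\Big)<0.8.$$
For $m=2$ and $\tau\le1/(3\sqrt{1+\ln H})$, it is at most
$$\frac{\tau^3}3\Big(4+\frac{11+8\ln H}\tau\Big)\le\frac{13+8\ln H}{27(1+\ln H)}<1.$$
In both cases $y_t\to0$, and $\|V_t-V^\pi\|\le H^m\|y_t\|\to0$. ∎

**Proof of Proposition 5.** Take the example of Section 4.2 with $\omega$ chosen as in the proof of Proposition 2(a). Add a sign $\xi\in\{-1,1\}$ to the state, redrawn uniformly and independently at every step in both the environment and the model. The actions are $a\in\{-1,1\}$, and we write $\chi=a\xi$.

- The environment moves $(h,z)$ to $\chi(\omega h,\omega z)$.
- The model moves $(h,z)$ to $\chi f_g(h,z)$.
- The reward is $\chi(r(h)+4)$.

Consider $V=V_u+C$ with $|u|\le1$ and $C$ constant. Under the model, the value of action $a$ is
$$\chi\big[r(h)+4+\gamma V_u(f_g(h,z))\big]+\gamma C.$$
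The bracket is positive, since $|r|\le2$ and $\|V_u\|\le1$. The greedy action therefore has $\chi=1$, and the same holds in the environment. So $u$ follows exactly the recursion of Proposition 2, which preserves $|u|\le1$. Moreover, $V^*=\operatorname{Re}h+4H$ and $\|V-V^*\|\ge|u|$.

When $|u|\le1/3$, choose $g=(\omega-\zeta)u$. Fix a starting state and an action sequence. The first reward and the value after one step are predicted exactly. Every later reward is multiplied by a fresh uniform sign, so it has mean zero in both the model and the environment. After two or more steps, $(h,z)$ is also multiplied by a fresh uniform sign, so the expected value is $C$ in both. The model therefore meets the requirement.

When $|u|>1/3$, use the true kernel. Starting from any $0<|u_0|\le1/3$, the error exceeds $1/3$ infinitely often, as in the proof of Proposition 2(a). ∎
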